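# Reserve Fuel from a Difference of Squares: A Short Proof of the Disturbed-Energy Bound for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Padmanabhan, Bakker, Dinkar and Ornik bounded the additional energy needed to steer a controllable linear time-invariant system to the origin at a prescribed time. In their setting, inputs are unconstrained, and the disturbance is bounded in amplitude and known in advance. Their proof solves two minimum-energy problems and then maximizes a quadratic function over a cube. We prove the same inequality, with the same constants, without solving any optimization problem. We add a correction to an arbitrary input that completes the disturbance-free task, and a difference of squares shows that the change in energy does not depend on that input. A special case of the same identity gives the optimal controls. The known bounds on the additive and multiplicative costs of disturbance follow.

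## I. Introduction

A vehicle that budgets fuel for an undisturbed journey needs a reserve if it is to arrive on time when disturbed. With control energy as a proxy for fuel, sizing this reserve means comparing the energy needed without disturbances to the energy needed under the least favorable one.

For linear systems without disturbances, minimum-energy steering goes back to Kalman, Ho and Narendra [1]. The optimal input is built from the controllability Gramian, and an orthogonality argument proves its optimality [2]. Bouvier *et al.* [3] compared nominal and malfunctioning systems through their minimal reach times. Padmanabhan *et al.* [4] made the analogous comparison for energy under bounded disturbances. Their main result [4, Proposition 1] bounds the worst-case energy by the nominal energy plus two explicit terms. Later studies treat loss of actuators in driftless [5] and nonlinear [6] systems, and temporal logic specifications in discrete time [7]. Like [4], they evaluate or approximate the nominal and perturbed optima separately before comparing them. We know of no other published proof of the bound in [4].

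In this paper, we prove that bound by comparing inputs directly. The hypotheses are those of [4]: controllable linear time-invariant dynamics, unconstrained square-integrable inputs, and an amplitude-bounded disturbance known to the controller in advance. We take any input that completes the nominal task and add the Gramian input that cancels the disturbance at the final time. The cross term in the energy of this sum is fixed by the terminal condition. Hence the correction costs the same for every nominal input, and the bound requires no knowledge of which input is optimal.

The ingredients have earlier sources. The correction is the classical input of [1], and our identity is the orthogonality computation of [1], [2] with the terminal effect of the other input allowed to be nonzero. The estimate on the size of the disturbance's effect comes from [4]. Our contribution is to combine them so that the optimization steps disappear.

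Section II states the problem. Section III contains the proof and compares it with the original. Section IV deduces the bounds on the two metrics of [4], and Section V gives an example in which equality holds.

## II. Preliminaries

### A. Notation and Facts

Fix a final time $t_f>0$. The energy of a square-integrable signal $u:[0,t_f]\to\mathbb R^p$ is $\|u\|_{\mathcal L_2}^2=\int_0^{t_f}u(t)^Tu(t)\,\mathrm dt$. On vectors, $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the usual norms. For a matrix $L$, the induced norms $\|L\|_1$ and $\|L\|_\infty$ are its largest absolute column sum and row sum, respectively. In particular, $\|L^T\|_\infty=\|L\|_1$.

For a controllable pair $(A,B)$, the Gramian

$$
W_B:=\int_0^{t_f}e^{A(t_f-t)}BB^Te^{A^T(t_f-t)}\,\mathrm dt \tag{1}
$$

is symmetric and positive definite. Indeed, $\xi^TW_B\xi=\int_0^{t_f}\|B^Te^{A^Ts}\xi\|_2^2\,\mathrm ds$ vanishes only if $\xi^Te^{As}B=0$ on $[0,t_f]$. Differentiating at $s=0$ then gives $\xi^TA^kB=0$ for all $k\ge0$, so $\xi=0$ by controllability.

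### B. Problem Formulation

The system is

$$
\dot x(t)=Ax(t)+Bu(t)+w(t),\qquad x(0)=x_0\in\mathbb R^n, \tag{2}
$$

with $(A,B)$ controllable. Every square-integrable input $u$ is admissible. Given $\overline w>0$, let $\mathcal W$ be the set of measurable disturbances with $\|w(t)\|_\infty\le\overline w$ on $[0,t_f]$. The next two definitions are those of [4].

**Definition 1 (Nominal Energy).**

$$
E_N^*(x_0,t_f):=\inf_u\left\{\|u\|_{\mathcal L_2}^2 : x(t_f)=0\text{ in (2) with }w\equiv0\right\}.
$$

**Definition 2 (Disturbed Energy).**

$$
E_D^*(x_0,t_f):=\sup_{w\in\mathcal W}\ \inf_u\left\{\|u\|_{\mathcal L_2}^2 : x(t_f)=0\text{ in (2)}\right\}.
$$

In Definition 2, the input may depend on the entire disturbance signal.

We say that an input $u$ *cancels* a vector $y\in\mathbb R^n$ if

$$
\int_0^{t_f}e^{A(t_f-t)}Bu(t)\,\mathrm dt=-y. \tag{3}
$$

Set

$$
z:=e^{At_f}x_0,\qquad v:=\int_0^{t_f}e^{A(t_f-t)}w(t)\,\mathrm dt.
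$$

By variation of constants, $x(t_f)=0$ exactly when $u$ cancels $z+v$. The nominal task is therefore to cancel $z$.

## III. Nominal and Disturbed Energies

For $y\in\mathbb R^n$, define the Gramian input

$$
g_y(t):=-B^Te^{A^T(t_f-t)}W_B^{-1}y. \tag{4}
$$

Substituting (4) in (3) and using (1) shows that $g_y$ cancels $y$. We first compute the cost of adding it to another input.

**Lemma 1 (Cost of a Correction).** *Let $a,b\in\mathbb R^n$. If $u$ cancels $a$, then $u+g_b$ cancels $a+b$, and*

$$
\|u+g_b\|_{\mathcal L_2}^2-\|u\|_{\mathcal L_2}^2=b^TW_B^{-1}(2a+b). \tag{5}
$$

*Proof.* By linearity, $u+g_b$ cancels $a+b$ and $2u+g_b$ cancels $2a+b$. The difference of squares in (5) therefore equals

$$
\int_0^{t_f}g_b^T(2u+g_b)\,\mathrm dt
=-b^TW_B^{-1}\int_0^{t_f}e^{A(t_f-t)}B\,(2u+g_b)\,\mathrm dt
=b^TW_B^{-1}(2a+b).\qquad\blacksquare
$$

We can now prove the main result of [4].

**Proposition 1 (Disturbed Energy).** *In the setting of Section II-B, write $W_B^{-1}=U\Lambda U^T$ with $U$ orthogonal and $\Lambda=\mathrm{diag}\{\lambda_1,\dots,\lambda_n\}\succ0$. Let*

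$$
\overline q:=\overline w\,\|U\|_1\int_0^{t_f}\big\|e^{A(t_f-t)}\big\|_\infty\,\mathrm dt.
$$

*Then*

$$
E_D^*(x_0,t_f)\le E_N^*(x_0,t_f)+2\overline q\,\big\|\Lambda U^Te^{At_f}x_0\big\|_1+\overline q^{\,2}\sum_{i=1}^n\lambda_i. \tag{6}
$$

*Moreover, for each $w\in\mathcal W$, the input $u_D:=g_{z+v}$ attains the infimum in Definition 2. Thus $E_D^*(x_0,t_f)=\sup_{w\in\mathcal W}\|u_D\|_{\mathcal L_2}^2$.*

*Proof.* Fix $w\in\mathcal W$ and put $q:=U^Tv$. By the triangle inequality,

$$
\|q\|_\infty\le\|U^T\|_\infty\int_0^{t_f}\big\|e^{A(t_f-t)}\big\|_\infty\,\overline w\,\mathrm dt=\overline q. \tag{7}
$$

Let $u$ be any input that cancels $z$. By Lemma 1, $u+g_v$ cancels $z+v$, and

$$
\begin{aligned}
\|u+g_v\|_{\mathcal L_2}^2
&=\|u\|_{\mathcal L_2}^2+2q^T\Lambda U^Tz+\sum_{i=1}^n\lambda_iq_i^2\\
&\le\|u\|_{\mathcal L_2}^2+2\overline q\,\|\Lambda U^Tz\|_1+\overline q^{\,2}\sum_{i=1}^n\lambda_i.
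\end{aligned} \tag{8}
$$

The left side is at least the infimum in Definition 2. Taking the infimum over $u$ and then the supremum over $w$ proves (6).

For the last assertion, suppose instead that $u$ cancels $y:=z+v$. Then $u-g_y$ cancels $0$, and Lemma 1 with $a=0$ and $b=y$ gives

$$
\|u\|_{\mathcal L_2}^2=\|u-g_y\|_{\mathcal L_2}^2+y^TW_B^{-1}y. \tag{9}
$$

This is smallest at $u=g_y=u_D$. $\blacksquare$

Taking $w\equiv0$ in (9) also recovers the classical formula

$$
E_N^*(x_0,t_f)=x_0^Te^{A^Tt_f}W_B^{-1}e^{At_f}x_0. \tag{10}
$$

*Remark 1 (Comparison of proofs).* The proof of (6) in [4] passes through three optimization problems:

1. The nominal minimum-energy problem, whose solution is quoted from the literature.
2. The disturbed minimum-energy problem, solved by computing an adjoint operator and carrying the least-squares formula over to function space.
3. The maximization over disturbances, which is relaxed twice to problems on cubes. The last of these is solved by finding a common maximizer of its linear and quadratic terms.

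The proof above keeps the estimate (7) from [4] and replaces these three problems by the identity (5) and the termwise bound in (8). One could shorten the first two steps of [4] with the textbook orthogonality argument, but that route still finds both minima and subtracts them. Here (6) is obtained without a formula for either minimum, and without knowing that either is attained. Optimality enters only in the last assertion of Proposition 1, where the textbook argument reappears as the case $a=0$ of (5).

*Remark 2 (Suboptimal inputs).* Inequality (8) holds for every input that completes the nominal task. A designer may therefore keep a suboptimal input and add $g_v$ to it. Neither the correction nor its cost depends on which input was kept.

## IV. Cost of Disturbance Metrics

For $R>0$, the additive and multiplicative metrics of [4] are

$$
r_A(t_f):=\sup_{\|x_0\|_2\le R}\big[E_D^*(x_0,t_f)-E_N^*(x_0,t_f)\big],\qquad
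r_M(t_f):=\inf_{\|x_0\|_2\ge R}\frac{E_N^*(x_0,t_f)}{E_D^*(x_0,t_f)}.
$$

Their bounds follow from (6) and (10) as in [4, Propositions 2 and 3], and we include the deductions for completeness. Put

$$
c:=\overline q^{\,2}\sum_{i=1}^n\lambda_i,\qquad
\gamma:=2\overline q\,\big\|\Lambda U^Te^{At_f}\big\|_1,
$$

and let $l>0$ be the smallest eigenvalue of the positive definite matrix $e^{A^Tt_f}W_B^{-1}e^{At_f}$.

**Proposition 2 (Additive Metric).** *Under the hypotheses of Proposition 1, $r_A(t_f)\le c+\gamma R\sqrt n$.*

*Proof.* Since $\|x_0\|_1\le\sqrt n\,\|x_0\|_2$, inequality (6) gives

$$
E_D^*(x_0,t_f)-E_N^*(x_0,t_f)\le c+\gamma\sqrt n\,\|x_0\|_2. \tag{11}
$$

Take the supremum over $\|x_0\|_2\le R$. $\blacksquare$

**Proposition 3 (Multiplicative Metric).** *Under the hypotheses of Proposition 1,*

$$
r_M(t_f)\ge\frac{lR^2}{lR^2+\gamma R\sqrt n+c}.
$$

*Proof.* Let $\|x_0\|_2\ge R$. Since $0\in\mathcal W$, formula (10) gives $E_D^*\ge E_N^*\ge l\|x_0\|_2^2>0$. Dividing (11) by $E_N^*$, we obtain

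$$
\frac{E_D^*}{E_N^*}\le1+\frac{\gamma\sqrt n}{l\|x_0\|_2}+\frac{c}{l\|x_0\|_2^2}\le1+\frac{\gamma\sqrt n}{lR}+\frac{c}{lR^2}.
$$

Take reciprocals and then the infimum over $x_0$. $\blacksquare$

## V. Example

Let $A=0$ and $B=I$, so that the system consists of $n$ integrators. Then $W_B=t_fI$, and we may take $U=I$, which gives $\lambda_i=1/t_f$ and $\overline q=\overline w\,t_f$. The correction $g_v=-v/t_f$ subtracts the time average of the disturbance. By Lemma 1, adding it to any input that completes the nominal task changes the energy by

$$
\frac{2v^Tx_0+\|v\|_2^2}{t_f}\le2\overline w\,\|x_0\|_1+n\,\overline w^{\,2}t_f.
$$

The right side is the reserve in (6). Equality holds for a constant disturbance whose entries are $\pm\overline w$, with signs chosen so that $w^Tx_0=\overline w\|x_0\|_1$. Since $g_z$ and $g_z+g_v=u_D$ are optimal for their respective tasks, (6) is an equality for this system. Thus, in every dimension, neither of the two added terms in (6) can be multiplied by a universal factor smaller than one.

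## VI. Concluding Remarks

For controllable linear time-invariant systems with unconstrained inputs and a bounded disturbance known in advance, the disturbed-energy bound of [4] follows from one difference of squares and a termwise estimate. The same identity gives the optimal inputs and the nominal energy. The bound itself is unchanged, so the conservatism reported in [4] remains. The correction uses future values of the disturbance and may exceed actuator limits, so causal controllers and constrained inputs would require further arguments.
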